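# Stable Algorithms Can Identify Redundant Features: An Existence Theorem and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Caramanis and Mannor proved that, under some axioms, an algorithm that avoids selecting two identical features is not uniformly stable. We ask which kinds of redundancy a stable algorithm can remove once the axioms are dropped. The answer is all linear redundancy. We construct a deterministic algorithm whose output, on every training set, is a sparsest vector producing its fitted values, and also one of least $\ell_1$ norm. With $n$ samples and excess training error $\varepsilon$, its uniform stability is $K/(\varepsilon n)$, which is the optimal rate. The constant $K$ depends only on the number $m$ of features, and must be at least exponential in $m$. Identical and proportional features can be removed at no cost: there the optimal stability is $\Theta(\log m/(\varepsilon n))$. Neither regularization nor subbagging can replace our construction.

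**Index Terms**—Stability, Sparsity, Lasso, Collinearity, Subbagging

## 1 Introduction

Design matrices often have linearly dependent columns. A measurement may be recorded twice, or in two units, or alongside a total of which it is a part. Sparse methods remove such redundancy. Lasso, for instance, always has a solution whose selected columns are linearly independent [3]. Stable methods such as ridge regression and the elastic net [6] instead spread weight over dependent columns. In return, their output barely moves when one sample is deleted, which yields generalization bounds [2].

Xu, Caramanis and Mannor [1] proved that these behaviours conflict. They call an algorithm sparse if it *identifies redundant features* (IRF), meaning that one of its optimal solutions does not use two identical columns. They show that the uniform stability of such an algorithm stays bounded away from zero as $n\to\infty$, even for a fixed number of features. Their theorem assumes that the algorithm maximizes a preference order obeying four axioms, including symmetry in the features, and it measures stability over all tied solutions.

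In this paper we ask which redundancies can be identified by an arbitrary accurate, stable algorithm that returns one vector. We obtain three answers.

1) All linear dependencies can be identified, with the optimal dependence of the stability on sample size and accuracy. The output can even be required to be a Lasso solution for the same design with modified labels (Theorem 1).

2) This last requirement costs a factor at least exponential in the number of features (Theorem 2). Dependencies between two columns cost only a universal constant (Theorem 3).

3) Regularization can handle identical columns, but no penalty handles proportional ones. Averaging over subsamples can handle proportional columns, but subbagging fails for dependent triples (Propositions 1 and 2).

The theorem of [1] remains the standard reference for the conflict; see, e.g., [4]. The positive results we know avoid collinearity or relax one of the two requirements. Chakraborty, Luo and Barber [4] give stable sparse estimators of a mean, where there is no design matrix. Yuan and Li [5] analyze hard thresholding under restricted strong convexity. Bagging [7], [8] and the learner of Dagan and Feldman [9] are stable, but return averages or mixtures. Kaplan et al. [10] approximate the span of the data under differential privacy, using randomization. To our knowledge, no accurate deterministic algorithm was known to be uniformly stable while always selecting independent columns.

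Section 2 gives the definitions and Section 3 proves the main theorem. Section 4 studies the dependence on the number of features. Section 5 examines regularization and subbagging, and Section 6 concludes.

*Notations:* Vectors are boldface, $\mathbf e_j$ is the $j^{th}$ unit vector, and $\mathbf a_j$ is the $j^{th}$ column of $A$. The number of nonzero entries of $\mathbf w$ is $\|\mathbf w\|_0$. The unit $\ell_1$ ball of $\mathbb R^m$ is $B$.

## 2 Setup and Definitions

A sample is a point $s=(b,\mathbf z)$ of $\mathcal Z=[-1,1]\times[-1,1]^m$. A training set $S$ is a finite multiset of samples, and its design matrix $A$ has the rows $\mathbf z^\top$. Two training sets are *neighbours* if one is obtained from the other by deleting a sample.

The loss is $l(\mathbf w,s)=\phi(\mathbf z^\top\mathbf w,b)$. On $[-1,1]$, each $\phi(\cdot,b)$ is assumed convex and 1-Lipschitz, with values in $[0,2]$. This covers the absolute, hinge and logistic losses and a rescaled squared loss. Our positive results hold for every such loss. Our negative results are for the loss $|b-\mathbf z^\top\mathbf w|$ used in [1]. We write
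$$L_S(\mathbf w)=\sum_{s\in S}l(\mathbf w,s),\qquad L_S^*=\min_{\mathbf w\in B}L_S(\mathbf w).$$

An *algorithm* is a deterministic map $S\mapsto\mathbf w(S)\in\mathbb R^m$. As in [2], its tuning parameters stay fixed when a sample is deleted.

*Definition 1:* [2] An algorithm has *uniform stability* $\beta_n$ if
$$|l(\mathbf w(S),s)-l(\mathbf w(S'),s)|\le\beta_n$$
whenever $|S|=n$, $S'$ is $S$ with one sample deleted, and $s\in\mathcal Z$.

For outputs in $B$, the left side is at most $\|\mathbf w(S)-\mathbf w(S')\|_1$. For the absolute loss, some $s$ with label 1 gives equality.

*Definition 2:* An algorithm is *$\Delta$-accurate* on $S$ if $L_S(\mathbf w(S))\le L_S^*+\Delta$.

The benchmark is the $\ell_1$-constrained form of Lasso. An average excess error of $\varepsilon$ corresponds to $\Delta=\varepsilon n$.

*Definition 3:* A vector $\mathbf w$ *selects* the columns $\mathbf a_j$ with $w_j\ne0$. It is *$r$-irredundant* if any $r$ or fewer selected columns are linearly independent. For $p\in\{0,1\}$, it is *$\ell_p$-minimal* if it minimizes $\|\mathbf w'\|_p$ subject to $A\mathbf w'=A\mathbf w$.

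An $\ell_0$-minimal vector is $r$-irredundant for every $r$, so it selects at most $\operatorname{rank}A$ columns. Already 2-irredundance implies IRF. Like IRF, these notions are relative to the design, and they impose no fixed budget on $\|\mathbf w\|_0$.

If $\mathbf w$ is $\ell_1$-minimal, duality gives a $\mathbf y$ with $A^\top\mathbf y\in\partial\|\mathbf w\|_1$. Hence $\mathbf w$ minimizes the Lasso objective $\|A\mathbf w'-\mathbf b'\|_2^2+\lambda\|\mathbf w'\|_1$ for the labels $\mathbf b'=A\mathbf w+\lambda\mathbf y/2$.

We use one standard estimate [2]. Let $\Omega$ be $\alpha$-strongly convex for a norm $\|\cdot\|$ on a compact convex set $C\subseteq B$. Let $\mathbf p,\mathbf p'$ minimize $L_S+\Omega$ and $L_{S'}+\Omega$ on $C$, where $S,S'$ are neighbours. Adding the two optimality inequalities gives
$$\alpha\|\mathbf p-\mathbf p'\|^2\le\|\mathbf p-\mathbf p'\|_1.\tag{1}$$

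## 3 The Main Theorem

*Theorem 1:* For every $m$ there is a finite $K(m)$ with the following property. For every $\Delta>0$ there is an algorithm such that, for every training set $S$ and every neighbour $S'$:

(a) $\mathbf w(S)$ lies in $B$ and is both $\ell_0$-minimal and $\ell_1$-minimal;

(b) $L_S(\mathbf w(S))\le L_S^*+\Delta$;

(c) $\|\mathbf w(S)-\mathbf w(S')\|_1\le K(m)/\Delta$.

The constant involves no condition number of the design. With $\Delta=\varepsilon n$ we get $\beta_n\le K(m)/(\varepsilon n)$, and Theorem 3 shows that this rate is optimal in $\varepsilon$ and $n$. The expected generalization gap is at most $2\beta_n$ [2]. So $\Delta=\sqrt n$ gives expected excess risk at most $(1+2K(m))/\sqrt n$ over $B$, for every distribution.

The idea is as follows. Ridge regression is stable once a sign pattern has been fixed, so the difficulty lies in moving between patterns. We cannot average arbitrary patterns, because a union of independent sets of columns may be dependent. However, the admissible and nearly optimal patterns form a contractible complex, and contractibility provides a substitute for averaging.

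For $\sigma\in\{-1,0,1\}^m$, the *cell* $F_\sigma$ is the convex hull of $\mathbf 0$ and the vectors $\sigma_j\mathbf e_j$. The family $\mathcal F$ of the $3^m$ cells is closed under intersection. For a subspace $V\subseteq\mathbb R^m$, call $\mathbf w$ *$V$-reduced* if it minimizes
$$(\|\mathbf w\|_1,w_1,\dots,w_m)$$
in lexicographic order over $\mathbf w+V^\perp$. Each coset has exactly one reduced point. Let $R(V)$ be the set of $V$-reduced points of $B$. The first lemma is a form of the correspondence between linear programs and regular triangulations [12].

*Lemma 1:*

(i) If $\mathbf w\in R(V)$, then $F_{\operatorname{sign}\mathbf w}\subseteq R(V)$.

(ii) If $V\subseteq V'$, then $R(V)\subseteq R(V')$.

(iii) The orthogonal projection $P_V$ maps $R(V)$ homeomorphically onto $P_V(B)$.

(iv) If $V$ is the row space of $A$, every $\mathbf w\in R(V)$ is $\ell_1$-minimal and selects independent columns.

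*Proof:* Put
$$D_{\mathbf w}(\mathbf h)=\sum_{w_j\neq0}\operatorname{sign}(w_j)h_j+\sum_{w_j=0}|h_j|.$$
For $t>0$ we have $\|\mathbf w+t\mathbf h\|_1\ge\|\mathbf w\|_1+tD_{\mathbf w}(\mathbf h)$, with equality for small $t$. So $\mathbf w$ is reduced exactly when $(D_{\mathbf w}(\mathbf h),h_1,\dots,h_m)$ is lexicographically positive for every nonzero $\mathbf h\in V^\perp$.

This condition depends only on the signs of $\mathbf w$, and setting entries of $\mathbf w$ to zero cannot decrease $D_{\mathbf w}$. This proves (i). Enlarging $V$ shrinks $V^\perp$, which proves (ii). By (i), $R(V)$ is compact. Since $P_V$ is a continuous bijection from it to $P_V(B)$, (iii) follows.

In (iv) we have $V^\perp=\ker A$, so $\ell_1$-minimality is immediate. If a nonzero $\mathbf h\in\ker A$ were supported on the selected columns, then $D_{\mathbf w}(-\mathbf h)=-D_{\mathbf w}(\mathbf h)$. The condition would then fail for $\mathbf h$ or for $-\mathbf h$. □

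Let $N_S(V)$ count the samples with $\mathbf z\notin V$. We charge these samples the largest possible loss:
$$L_{S,V}(\mathbf w)=\sum_{s\in S:\ \mathbf z\in V}l(\mathbf w,s)+2N_S(V).$$
On $B$, this function is convex, depends only on $P_V\mathbf w$, and does not increase when $V$ grows. Moreover,
$$L_S\le L_{S,V}\le L_S+2N_S(V).\tag{2}$$
Define
$$G_S(V,\theta)=\Big\{F\in\mathcal F:\ F\subseteq R(V),\ \min_F L_{S,V}\le\theta\Big\}.$$

For a finite family $Q$ of sets, the *order complex* $\langle Q\rangle$ consists of the probability vectors on $Q$ whose support is a chain under inclusion. We give it the $\ell_1$ metric.

We need two forms of the nerve theorem [13], [14]. A finite union of compact convex sets in $\mathbb R^m$ is homotopy equivalent to the nerve of that cover. The same holds for a finite simplicial complex covered by subcomplexes, provided every nonempty intersection of members of the cover is contractible.

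*Lemma 2:* If $\theta\ge\min_BL_{S,V}$, then $\langle G_S(V,\theta)\rangle$ is nonempty and contractible.

*Proof:* Write $G=G_S(V,\theta)$ and $C=\{\mathbf w\in B:L_{S,V}(\mathbf w)\le\theta\}$. By Lemma 1(iii), $C\cap R(V)$ is homeomorphic to the nonempty convex set $P_V(C)$. By Lemma 1(i), it is the union of the compact convex sets $C\cap F$, $F\in G$. The sets indexed by $F_1,\dots,F_t$ intersect exactly when $F_1\cap\dots\cap F_t\in G$.

Now cover $\langle G\rangle$ by the subcomplexes $\langle\{F'\in G:F'\subseteq F\}\rangle$, $F\in G$. Those indexed by $F_1,\dots,F_t$ intersect exactly when some member of $G$ lies in $F_1\cap\dots\cap F_t$. This happens exactly when that cell itself belongs to $G$, and the intersection is then a cone with that cell as apex. The two covers have the same nerve, so the nerve theorem proves the lemma. □

One sample can change the row space. We therefore replace it by a nested family of subspaces, the principal partition of the rows [11]. A different stable decomposition of a list of vectors appears in [10]. For $\lambda>0$, let $V_\lambda(S)$ be a subspace of least dimension among the minimizers of
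$$f_{S,\lambda}(V)=N_S(V)+\lambda\dim V.$$

*Lemma 3:* The subspace $V_\lambda(S)$ is unique, lies in the row space, and does not grow with $\lambda$. It satisfies $N_S(V_\lambda(S))\le\lambda m$. If $S,S'$ are neighbours, then $V_{\lambda+1}(S)\subseteq V_\lambda(S')$.

*Proof:* Every function $f=f_{S,\lambda}$ satisfies
$$f(V\cap W)+f(V+W)\le f(V)+f(W),$$
because the dimension and each indicator $\mathbf 1(\mathbf z\notin V)$ do.

Let $f,g$ be two such functions, with $g-f$ nondecreasing under inclusion. Let $V$ minimize $f$, and let $W$ be a minimizer of $g$ of least dimension. The inequality gives $f(V\cap W)\le f(W)$. Hence $g(V\cap W)\le g(W)$, and so $W\subseteq V$.

Taking $g=f$ proves uniqueness. Taking two values of $\lambda$ proves monotonicity. If $S$ and $S'$ differ by a sample with row $\mathbf z$, then
$$f_{S,\lambda+1}(V)-f_{S',\lambda}(V)=\dim V\pm\mathbf 1(\mathbf z\notin V)$$
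is nondecreasing, which proves the last claim.

Finally, let $U$ be the row space. Intersecting with $U$ does not increase $f_{S,\lambda}$, so $V_\lambda(S)\subseteq U$. Also $N_S(V_\lambda(S))\le f_{S,\lambda}(U)\le\lambda m$. □

The last lemma is the substitute for averaging. Let $\mathcal P$ be the family of all nonempty $G\subseteq\mathcal F$ with $\langle G\rangle$ contractible. It is finite and depends only on $m$.

*Lemma 4:* There is a Lipschitz map $\Phi:\langle\mathcal P\rangle\to\langle\mathcal F\rangle$ such that $\Phi(\mu)\in\langle G\rangle$, where $G$ is the largest member of the support of $\mu$.

*Proof:* We first build a continuous map $\Phi_0$ by induction on the simplices of $\langle\mathcal P\rangle$. Send each vertex $G$ to a point of $\langle G\rangle$. The boundary of a simplex $G_0\subset\dots\subset G_t$ has already been mapped into $\langle G_t\rangle$. This complex is contractible, so the map extends over the simplex with values in $\langle G_t\rangle$.

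The simplicial approximation theorem gives a continuous map $\Phi$, affine on each simplex of a finite subdivision, such that $\Phi(\mu)$ lies in the smallest simplex containing $\Phi_0(\mu)$. Thus $\Phi$ has the required containment. It is Lipschitz on each simplex of $\langle\mathcal P\rangle$, with a common constant $\kappa_0\ge1$.

Let $\delta=\|\mu-\mu'\|_1$. If $\delta<2$, the normalized coordinatewise minimum of $\mu$ and $\mu'$ shares a simplex with each, and is within $\delta$ of each. Hence $\|\Phi(\mu)-\Phi(\mu')\|_1\le2\kappa_0\delta$. For $\delta=2$ this bound is trivial. □

Fix such a $\Phi$, and let $\kappa(m)$ be its Lipschitz constant.

*Proof of Theorem 1:*

*Step 1: a stable chain of complexes.* Let $\Lambda=\Delta/(4m+4)$. For $0<\lambda\le\Lambda$, put
$$G_\lambda(S)=G_S\big(V_\lambda(S),\ L_S^*+\Delta/2-2\lambda\big).$$
By (2) and Lemma 3,
$$\min_BL_{S,V_\lambda(S)}\le L_S^*+2\lambda m\le L_S^*+\Delta/2-2\lambda.$$
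So $G_\lambda(S)\in\mathcal P$ by Lemma 2. These families shrink as $\lambda$ grows. Hence the law $\mu_S$ of $G_\lambda(S)$, for $\lambda$ uniform on $(0,\Lambda]$, is a point of $\langle\mathcal P\rangle$.

Let $S,S'$ be neighbours and $\lambda+1\le\Lambda$. Write $V=V_{\lambda+1}(S)$ and $V'=V_\lambda(S')$, so that $V\subseteq V'$. Adding a sample raises each of $L_{S,V}$ and $L_S^*$ by an amount in $[0,2]$. Therefore, on $B$,
$$L_{S',V'}-L_{S'}^*\le L_{S',V}-L_{S'}^*\le L_{S,V}-L_S^*+2.$$
With Lemma 1(ii), this gives $G_{\lambda+1}(S)\subseteq G_\lambda(S')$. The same holds with $S$ and $S'$ exchanged.

For each cell, the values of $\lambda$ at which it leaves the two families thus differ by at most 1. So $G_\lambda(S)=G_\lambda(S')$ outside a set of length at most $3^m$, and
$$\|\mu_S-\mu_{S'}\|_1\le2\cdot3^m/\Lambda.\tag{3}$$

*Step 2: combining ridge solutions.* For each cell $F$, let $\mathbf p_F(S)$ minimize $L_S(\mathbf w)+\frac\Delta4\|\mathbf w\|_2^2$ over $F$. Define
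$$\mathbf v(S)=\sum_{F\in\mathcal F}\Phi(\mu_S)_F\,\mathbf p_F(S).$$
By Lemma 4, the cells with positive weight form a chain inside $G_\lambda(S)$ for some $\lambda$. The largest cell of the chain contains all the points being averaged, so it contains $\mathbf v(S)$. By Lemmas 1(ii) and 3, $\mathbf v(S)\in R(U)$, where $U$ is the row space.

By (2), each cell of the chain satisfies $\min_FL_S\le L_S^*+\Delta/2$. The ridge term is at most $\Delta/4$ on $B$. Convexity now gives
$$L_S(\mathbf v(S))\le L_S^*+3\Delta/4.$$
By (1), $\|\mathbf p_F(S)-\mathbf p_F(S')\|_1\le2m/\Delta$. Since $\|\mathbf p_F\|_1\le1$, (3) yields
$$\|\mathbf v(S)-\mathbf v(S')\|_1\le\frac{2m+8(m+1)3^m\kappa(m)}{\Delta}.$$

*Step 3: $\ell_0$-minimality.* If $\mathbf v(S)=\mathbf 0$, output $\mathbf 0$. Otherwise let $k=\|\mathbf v(S)\|_0$ and $F=F_{\operatorname{sign}\mathbf v(S)}$. By Lemma 1, $F\subseteq R(U)$ and $A$ is injective on the $k$-dimensional span of $F$. The points of $F$ that $A$ maps into the span of fewer than $k$ columns therefore lie in finitely many proper subspaces of that span.

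Output the first rational point of $F$, in a fixed enumeration, that avoids these subspaces and is within $\ell_1$ distance $\min\{1/\Delta,\ \Delta/(4|S|)\}$ of $\mathbf v(S)$. This point satisfies (a). The move adds at most $\Delta/4$ to the loss, which proves (b). Finally, (c) holds with
$$K(m)=2m+2+8(m+1)3^m\kappa(m).\qquad\square$$

There is no contradiction with [1], since this algorithm does not obey the axioms assumed there. In particular, it does not treat the features symmetrically.

## 4 Dependence on the Number of Features

The proof shows that $K(m)$ is finite, but gives no explicit bound on $\kappa(m)$. The next theorem shows that a large constant cannot be avoided. It is proved in Appendix A.

*Theorem 2:* Let $m\ge9$. Suppose that for every $\Delta>0$ some algorithm returns $\ell_1$-minimal vectors in $B$, is $\Delta$-accurate on all training sets, and has $\beta_n\le K/\Delta$ for all $n$. Then
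$$K\ge2^{\lfloor m/3\rfloor-9}.$$

For the redundancy studied in [1], and more generally for proportional columns, the dependence on $m$ is logarithmic. It matches what is possible with no sparsity requirement.

*Theorem 3:* Let $m\ge2$ and $\Delta>0$.

(i) Some algorithm returns 2-irredundant vectors in $B$, is $\Delta$-accurate on all training sets, and satisfies $\beta_n\le32(1+\ln2m)/\Delta$ for all $n$.

(ii) If $n\ge8\Delta+1$, every algorithm that is $\Delta$-accurate on all training sets of size $n$ has
$$\beta_n\ge\frac{3}{4\lceil4\Delta/\lfloor\log_2m\rfloor\rceil}.$$

Since outputs in $B$ always give $\beta_n\le2$, the optimal stability in this range is $\Theta(\min\{1,\log m/\Delta\})$, with or without IRF. In (i) we choose representative features on a random subsample, an idea used for stable classification in [9]. That paper also has a lower bound of the type (ii).

*Proof:* (i) Let $\gamma=1+\ln2m$ and $p=1+1/\gamma$. Let $\mathbf u(S)$ minimize $L_S(\mathbf w)+\frac\Delta2\|\mathbf w\|_p^2$ over $B$. It is $\Delta/2$-accurate. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ [17], and $\|\cdot\|_1\le e\|\cdot\|_p$. So (1) gives
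$$\|\mathbf u(S)-\mathbf u(S')\|_1\le e^2\gamma/\Delta.$$

Let $T$ contain each row independently with probability $\rho=\min\{1,12\gamma/\Delta\}$. Group the columns whose restrictions to $T$ are nonzero and proportional. Represent each group by the column of largest norm on $T$, breaking ties by lowest index. If $r(j)$ represents $j$, then $\mathbf a_j=c_j\mathbf a_{r(j)}$ on $T$, with $|c_j|\le1$. If $\mathbf a_j$ vanishes on $T$, put $r(j)=j$ and $c_j=0$. Define a matrix by $M_T\mathbf e_j=c_j\mathbf e_{r(j)}$, and output
$$\mathbf w(S)=\mathbb E[M_T]\,\mathbf u(S).$$

Each $M_T$ maps $B$ into $B$. A given sample belongs to $T$ with probability $\rho$. Hence
$$\|\mathbf w(S)-\mathbf w(S')\|_1\le e^2\gamma/\Delta+2\rho\le32\gamma/\Delta.$$
A zero column never receives weight. Neither does a column $\mathbf a_j=c\,\mathbf a_i$ with $|c|<1$, or with $|c|=1$ and $i<j$. Thus $\mathbf w(S)$ is 2-irredundant.

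It remains to check accuracy. Let $D_j$ count the rows on which $\mathbf a_j$ and $c_j\mathbf a_{r(j)}$ differ. Then
$$L_S(\mathbf w)-L_S(\mathbf u)\le\|A(\mathbf w-\mathbf u)\|_1\le2\max_j\mathbb ED_j.$$
If $\rho=1$, then $D_j=0$. Otherwise fix $i,j$ and $t>0$, and regard the entries of each row in columns $j,i$ as a point of the plane. Ignore points at the origin. Let $E$ be the event that some line through the origin contains all the points from $T$, but misses more than $t$ points from $S$. There are two cases.

- Some line through the origin contains at least $t/3$ points. Then $E$ forces $T$ either to miss all the points on this line, or to miss all the points off it while these number more than $t$.
- No such line exists. If $E$ is possible, there are more than $t$ points, so the lines can be split into two groups with at least $t/3$ points each. Then $E$ forces $T$ to miss one group.

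In both cases $\Pr(E)\le2e^{-\rho t/3}$. A union bound over $i$ gives $\Pr(D_j>t)\le2me^{-\rho t/3}$. Integrating, $\mathbb ED_j\le3\gamma/\rho=\Delta/4$, as required.

(ii) Let $k=\min\{\lfloor\log_2m\rfloor,\lceil4\Delta\rceil\}$ and $q=\lceil4\Delta/k\rceil$. Then $4\Delta\le kq\le n$ and $q=\lceil4\Delta/\lfloor\log_2m\rfloor\rceil$. Choose rows $\mathbf z_1,\dots,\mathbf z_k$ such that every vector of $\{\pm1\}^k$ occurs as a column.

For $\mathbf y\in\{\pm1\}^k$, let $S_{\mathbf y}$ contain $q$ copies of each $(y_i,\mathbf z_i)$, padded to size $n$ with $(0,\mathbf 0)$. Its optimal loss is zero. So $|y_i-\mathbf z_i^\top\mathbf w(S_{\mathbf y})|$ is at most $1/4$ on average over $i$ and $\mathbf y$.

Hence there are $\mathbf y,\mathbf y'$, differing only at some $i$, whose two errors at $i$ sum to at most $1/2$. The losses of their outputs at $(y_i,\mathbf z_i)$ differ by at least $3/2$. The training sets differ by $q$ replacements, so $2q\beta_n\ge3/2$. □

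## 5 Discussion

Every stable algorithm listed in [1] comes from regularization or from subbagging. We now determine how much redundancy each method can remove. Outputs need not lie in $B$ in this section.

We use the following fact twice: if $\beta_n<\infty$, the outputs on training sets of sizes $n$ and $n-1$ are uniformly bounded. Indeed, $|w_j|=l(\mathbf w,(0,\mathbf e_j))$, and any two such sets are joined by at most $2n$ steps between neighbours of these sizes.

### 5.1 Regularization

*Example 1 (Staggered elastic net):* Minimize over $B$
$$L_S(\mathbf w)+\frac\Delta{2m}\sum_jj\,|w_j|+\frac\Delta{8m}\|\mathbf w\|_2^2.$$
This algorithm is $\Delta$-accurate, and (1) gives $\beta_n\le4m^2/\Delta$. It is also IRF. Suppose $\mathbf a_i=\mathbf a_j$ with $i<j$ and $w_j\ne0$. Moving weight from $j$ to $i$ preserves the loss and stays in $B$. It changes the penalty at a rate of at most $-\Delta/(2m)+\Delta/(4m)<0$, so $\mathbf w$ is not optimal.

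Thus breaking the symmetry deals with identical columns. For proportional columns, the conclusion of [1] returns for every penalty and every tie-breaking rule. The proof uses the device in [1] of adding one sample to decide a tie.

*Proposition 1:* Let $m,n\ge2$, and let $\Omega:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be finite somewhere. Suppose that on all training sets of sizes $n-1$ and $n$, an algorithm returns a 2-irredundant minimizer of $L_S+\Omega$ and is $|S|/4$-accurate. Then $\beta_n\ge1/4$.

*Proof:* We may assume $\beta_n<\infty$, so the outputs have $\ell_1$ norm at most some $M$. For $t\in[0,1]$, let $S_t$ consist of $n-1$ copies of $(\frac12,(1-t)\mathbf e_1+t\mathbf e_2)$. Put $f_t=L_{S_t}+\Omega$.

Since $L_{S_t}^*=0$, the output selects exactly one of the first two features, with weight at least $1/4$. It selects the first at $t=0$ and the second at $t=1$. So there are arbitrarily close $t,t'$ for which $\mathbf w=\mathbf w(S_t)$ selects the first and $\mathbf w'=\mathbf w(S_{t'})$ selects the second. As $f_{t'}(\mathbf w')\le f_{t'}(\mathbf w)$,
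$$f_t(\mathbf w')-f_t(\mathbf w)\le2nM|t-t'|.$$

Add $s=(0,\mathbf e_1)$ to $S_t$, and let $\mathbf w''$ be the new output. We have $l(\mathbf w',s)=0$ and $f_t(\mathbf w'')\ge f_t(\mathbf w)$. Optimality of $\mathbf w''$ therefore gives $l(\mathbf w'',s)\le2nM|t-t'|$. But $l(\mathbf w,s)\ge1/4$. Letting $|t-t'|\to0$ completes the proof. □

### 5.2 Subbagging

Subbagging [7] averages the outputs of a base algorithm over all subsamples of size $k$. Averaging worked in Theorem 3 because all subsamples agree on which of two proportional columns to discard. For triples, no bounded rule achieves such agreement. The argument is related to the colourings of the plane in Monsky's theorem [18], which Hales and Straus [19] linked to non-Archimedean valuations.

*Proposition 2:* Let $m\ge3$ and $n\ge3k$. Suppose a subbagged algorithm is $n/4$-accurate and returns 3-irredundant vectors on all training sets of size $n$. Then it has no finite uniform stability $\beta_n$.

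*Proof:* Suppose otherwise, so that all output entries are bounded by some $M\ge1$. We use only rows supported on the first three coordinates, and identify them with vectors in $\mathbb R^3$.

Let $U\subset\mathbb R^3$ be a two-dimensional subspace. We claim that one of the features $1,2,3$ is never selected on training sets of size $n$ with rows in $U$. If not, take a witness for each feature, and let $Y$ be the set of samples in the three witnesses.

A training set drawn from $Y$ is described by multiplicities $\nu\in\mathbb N^Y$ with sum $n$. Each $w_j$ is a polynomial of degree at most $k$ in $\nu$. The first three columns are dependent, so $w_1w_2w_3$ vanishes at all these $\nu$. A polynomial of degree at most $n$ that vanishes at all these points vanishes on the whole hyperplane $\sum_y\nu_y=n$ [20]. So one of the three factors vanishes on that hyperplane, contradicting the choice of its witness.

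Now colour each one-dimensional subspace of $\mathbb R^3$. Choose a generator $\mathbf z$ with $\|\mathbf z\|_\infty=1$, and train on $n$ copies of $(1,\mathbf z)$. Accuracy gives $\mathbf z^\top\mathbf w\ge3/4$. Assign a colour $j\in\{1,2,3\}$ with $|z_jw_j|\ge1/4$. This colouring of the projective plane has two properties:

- every line misses a colour;
- a point of colour $j$ satisfies $|z_j|\ge\|\mathbf z\|_\infty/(4M)$.

Write $(x,y)$ for the point generated by $(x,y,1)$, and let $\delta=1/(8M)$. The points $(0,0)$ and $(\delta,0)$ have colour 3. The vertical point at infinity has colour 2. The points at infinity of slopes $\pm\delta$ have colour 1.

Consequently the lines $x=0$ and $x=\delta$ miss colour 1. A line of slope $\pm\delta$ through a point of colour 3 misses colour 2. By induction, all of
$$(0,0),\ (\delta,\delta^2),\ (0,2\delta^2),\ (\delta,3\delta^2),\ \dots$$
have colour 3. But $(0,y)$ cannot have colour 3 when $y>4M$. □

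## 6 Conclusion

Uniform stability is compatible with identifying redundant features, even when redundancy means an arbitrary linear dependency. Dependent pairs can be removed at no cost in the rate. All dependencies can be removed at the optimal rate in the sample size and accuracy, although regularization and subbagging both fail at this task.

Theorem 1 is an existence result. We have neither an efficient implementation nor an explicit upper bound on $K(m)$. Theorem 2 rules out a polynomial constant when outputs must be $\ell_1$-minimal. If only linear independence of the selected columns is required, our best lower bound on the constant is of order $\log m$, and we do not know whether a polynomial constant is possible.

## Appendix A
## Proof of Theorem 2

We build a design whose $\ell_1$-minimal vectors trace a curve of exponential length, and force the algorithm to follow it. Lasso paths with exponentially many pieces were constructed by Mairal and Yu [15]. We need large length, and obtain it by iterating a tent map, as in [16].

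*Proof:* Let $k=\lfloor m/3\rfloor-1\ge2$, and let $\tau(x)$ be the median of $0$, $2x$ and $2-2x$. The map $\tau$ is 2-Lipschitz with values in $[0,1]$. Its $k^{th}$ iterate satisfies $\tau^k(j2^{-k})=j\bmod2$ for $0\le j\le2^k$. Put
$$g(x,y)=|y|+|y-2x|+|y-2+2x|.$$
Then $g^*(x)=\min_yg(x,y)=g(x,\tau(x))$ is 4-Lipschitz, and
$$g(x,y)\ge g^*(x)+|y-\tau(x)|.$$

For $\mathbf x=(x_0,\dots,x_k)$, define $W(\mathbf x)\in\mathbb R^m$ as follows. The first three entries of $4W(\mathbf x)$ are $x_0$, $x_k$ and $1-x_k$. They are followed by
$$8^{-i}x_i,\quad8^{-i}(x_i-2x_{i-1}),\quad8^{-i}(x_i-2+2x_{i-1})\qquad(1\le i\le k),$$
and any remaining entries are zero. Thus $W$ is affine and injective, and
$$4\|W(\mathbf x)\|_1=|x_0|+|x_k|+|1-x_k|+\sum_{i=1}^k8^{-i}g(x_{i-1},x_i).\tag{4}$$

We claim that for fixed $x_0$, the unique minimizer of (4) is the orbit $x_i=\tau^i(x_0)$. Suppose $\mathbf x$ is not an orbit, and let $i$ be the last index with $\delta=|x_i-\tau(x_{i-1})|>0$. Replace $x_i,\dots,x_k$ by the iterates of $x_{i-1}$. The $i^{th}$ term of the sum falls by at least $8^{-i}\delta$. The later terms rise by at most
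$$\sum_{j>i}8^{-j}\cdot4\cdot2^{j-1-i}\delta\le\tfrac23\,8^{-i}\delta.$$
Repeating this step reaches the orbit and strictly decreases the sum. The orbit also minimizes $|x_k|+|1-x_k|$, which proves the claim. By (4), orbits with $x_0\in[0,1]$ are mapped into $B$.

Describe the affine space $H=W(\mathbb R^{k+1})$ by finitely many equations $\mathbf z^\top\mathbf w=b$ with $(b,\mathbf z)\in\mathcal Z$. Choose a positive integer $\Delta$ with $8K/\Delta\le2^{-k-2}$, and let $q=16\Delta$. For $0\le t\le q$, let $S_t$ contain:

- $N$ copies of each of these equations;
- $t$ copies of $(\frac14,\mathbf e_1)$;
- $q-t$ copies of $(0,\mathbf e_1)$.

Then $L_{S_t}^*\le q/4$ and $L_{S_0}^*=L_{S_q}^*=0$. The kernel of the design consists of the directions in $H$ that keep $x_0$ fixed. It does not depend on $t$ or $N$.

Let $N\to\infty$ along a subsequence on which each $\mathbf w(S_t)$ converges, say to $\mathbf w^t$. Accuracy bounds the violation of each equation by $(q/4+\Delta)/N$, so $\mathbf w^t\in H$. Since the kernel is fixed, $\ell_1$-minimality passes to the limit. By the claim, $\mathbf w^t=W(\mathbf x^t)$ for an orbit $\mathbf x^t$.

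Accuracy on $S_0$ and $S_q$ gives $x_0^0\le1/4$ and $x_0^q\ge3/4$. Stability gives $\|\mathbf w^{t+1}-\mathbf w^t\|_1\le2K/\Delta$, and hence $|x_0^{t+1}-x_0^t|\le2^{-k-2}$.

For each integer $j$ with $1/4\le j2^{-k}\le3/4$, consider the first $t$ with $x_0^t\ge j2^{-k}$. There $x_0^t$ is within $2^{-k-2}$ of $j2^{-k}$, so $x_k^t$ is within $1/4$ of $j\bmod2$. Between consecutive values of $j$, the entry $x_k$ therefore moves by at least $1/2$, and $\mathbf w^t$ moves by at least $1/4$ in $\ell_1$. There are $2^{k-1}$ consecutive pairs. Thus
$$2^{k-3}\le q\cdot2K/\Delta=32K,$$
which gives $K\ge2^{k-8}=2^{\lfloor m/3\rfloor-9}$. □
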